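# Bootstrapping Lasso in a Logistic Model That Holds on Average: Universal Limit Laws and Worst-Case Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choudhury and Das proved that two Bootstrap methods give asymptotically exact confidence balls around the Lasso estimator in a correctly specified generalized linear model. We determine how much of this coverage survives when the model is correct only on average. Our setting is logistic regression with fixed dimension, bounded non-random covariates, a fixed non-zero parameter and a penalty of exact order $n^{1/2}$.

We first show that, even in the exact model, $k$ components of the Lasso limit law can be brought arbitrarily close to any distribution on $\mathbb R^k$ by a choice of design. The same construction gives the exact worst-case asymptotic non-coverage over designs when the success probabilities are heterogeneous. It equals the power of a Neyman–Pearson test, and multiplying the radius by a constant does not lower it.

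For nominal non-coverage $\alpha\le 1/2$ and unrestricted heterogeneity, the worst case is $\alpha$ if no coefficient is zero, of order $\alpha\sqrt{\log(1/\alpha)}$ if one is zero, and $1$ if two or more are zero. With $q$ zero coefficients and heterogeneity at most $\eta$, the worst excess over such a fixed $\alpha$ has order $\min(1,\eta\sqrt q)$. Our extremal designs are ill-conditioned, but coverage also vanishes as $\eta\sqrt q\to\infty$ along designs of bounded condition number. The lower bounds apply to every method that is consistent in the exact model. Ellipsoids in the Fisher metric remain valid for $\alpha\le1/2$.

**Keywords:** Lasso, logistic regression, lower bound, misspecification, Pearson's Residual Bootstrap, Perturbation Bootstrap.

## 1. Introduction

Logistic regression is the standard generalized linear model (GLM) for binary data. Given non-random covariates $x_1,\dots,x_n\in\mathbb R^p$, it takes the responses $y_1,\dots,y_n$ to be independent with success probabilities $\mu_i=\psi(x_i^\top\beta)$, where $\psi(t)=e^t/(1+e^t)$. Write $\ell_i(b)=y_ix_i^\top b-\log(1+e^{x_i^\top b})$. The Lasso estimator (Tibshirani, 1996) is
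$$\hat\beta_n=\operatorname*{argmin}_b\Big\{-\sum_{i=1}^n\ell_i(b)+\lambda_n\|b\|_1\Big\}.$$

Choudhury and Das (2024) found the limit law of $T_n=n^{1/2}(\hat\beta_n-\beta)$ in GLMs when $n^{-1/2}\lambda_n$ converges, and observed that it is intractable. They proved that the Perturbation Bootstrap (PB) and Pearson's Residual Bootstrap (PRB), centered at a thresholded Lasso, estimate it consistently. For $\beta\ne0$, the Euclidean ball around $\hat\beta_n$ with a Bootstrap radius therefore has asymptotically exact coverage.

These results require every success probability to equal $\mu_i$. Suppose instead that units with the same covariates have different probabilities, which average to $\mu_i$. This happens when a sample is balanced on a factor that the model omits. Both Bootstrap methods then overestimate the variance of the score, so exact coverage cannot be expected. Experience with unpenalized estimators suggests that the ball should still be conservative.

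We show that it need not be, and we measure the failure. Table 1 summarizes how it depends on the number of zero coefficients.

**Table 1.** Supremum over designs of the asymptotic non-coverage of the nominal $1-\alpha$ ball, for $\alpha\le1/2$, under the conditions of Section 2.

| Zero coefficients | Heterogeneity | Non-coverage |
|---|---|---|
| $0$ | unrestricted | $\alpha$ |
| $1$ | unrestricted | of order $\alpha\sqrt{\log(1/\alpha)}$ |
| $2$ or more | unrestricted | $1$ |
| $q$ | at most $\eta$ | $\alpha$ plus a term of order $\min(1,\eta\sqrt q)$, for fixed $\alpha$ |

The mechanism is that noise brings irrelevant covariates into the fit, and their entry can move the relevant coefficients against the shrinkage bias. A resample with too much noise may then have too small an error.

The main difficulty is to find out how strong this effect can be, since the Lasso has no closed form. We construct designs on which the Lasso acts as a nearest-neighbour rule on the score, and so approximates any prescribed function of part of the score. This gives the universality of the limit law (Theorem 3.1) and the exact worst case (Theorem 5.1). The upper bounds concern non-convex events, and use the partial convexity that the Lasso retains.

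We now review the closest earlier work. The form of the limit law goes back to Knight and Fu (2000), and Ewald and Schneider (2020) give finite-sample formulas. Mairal and Yu (2012) constructed designs with exponentially complicated Lasso paths; we instead prescribe the sampling law at one penalty.

Thresholding before resampling is due to Chatterjee and Lahiri (2011), and Das and Lahiri (2019) treated PB in linear regression. Choudhury and Das (2025, 2026) extend Bootstrap validity to cross-validated penalties and to growing dimension, with a correctly specified mean. The impossibility results of Pötscher and Leeb (2009) concern coefficients that shrink with $n$. Here $\beta$ is fixed and its support is recovered.

Conservativeness under heterogeneity goes back to Hoeffding (1956) for binomial counts, and was studied for the Bootstrap by Liu and Singh (1995). Spokoiny and Zhilova (2015) proved it for multiplier Bootstrap likelihood regions in misspecified models, including logistic regression. Bachoc, Preinerstorfer and Steinberger (2020) base post-selection intervals on overestimated variances. Fogarty (2026) extends the Gaussian comparison of Anderson (1955) to non-symmetric convex problems at levels $\alpha\le1/2$. To our knowledge, neither the failure of this principle for the Lasso nor the universality of the limit law has been shown before.

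Section 2 lists the conditions and Section 3 treats the limit law. Section 4 recalls the Bootstrap methods. Sections 5 and 6 contain the coverage results. Lemmas are proved in Appendix A and the main results in Appendix B.

## 2. Regularity Conditions

The dimension $p$ and the parameter $\beta\neq0$ do not depend on $n$. Let $A=\{1,\dots,p_0\}$ be the support of $\beta$ and $N$ its complement. Put $q=p-p_0$, and let $s\in\{-1,1\}^{p_0}$ be the signs of $\beta_A$. The true success probabilities $m_i$ may depend on $n$. Define
$$L_n=\frac1n\sum_{i=1}^n\mu_i(1-\mu_i)x_ix_i^\top,\qquad S_n=\frac1n\sum_{i=1}^nm_i(1-m_i)x_ix_i^\top .$$

- **(C.1)** The $y_i$ are independent Bernoulli$(m_i)$ variables, and $\sup_i\|x_i\|<\infty$.
- **(C.2)** $L_n\to L$ and $S_n\to S$, with $L$ and $S$ positive definite.
- **(C.3)** $n^{-1}\sum_i(m_i-\mu_i)f(x_i)\to0$ for every continuous $f$.
- **(C.4)** $n^{-1/2}\sum_i(m_i-\mu_i)x_i\to0$.
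- **(C.5)** $n^{-1/2}\lambda_n\to\lambda_0\in(0,\infty)$.

A *configuration* is a choice of $p$, $\beta$, $(x_i)$ and $(m_i)$ satisfying (C.1)–(C.4). Condition (C.5) is assumed throughout, with an arbitrary fixed $\lambda_0$.

Condition (C.3) says that the logistic curve is correct on average in every region of the covariate space. Condition (C.4) says that the score is asymptotically centered at $\beta$, so a loss of coverage cannot come from aiming at the wrong target.

Since $m(1-m)=\mu(1-\mu)+(m-\mu)(1-2\mu)-(m-\mu)^2$, condition (C.3) gives
$$L-S=\lim_{n\to\infty}\frac1n\sum_{i=1}^n(m_i-\mu_i)^2x_ix_i^\top\succeq0 .$$
We call the eigenvalues of $I-L^{-1}S$ the *heterogeneity eigenvalues*. They lie in $[0,1)$, and are at most $\eta$ if $(m_i-\mu_i)^2\le\eta\mu_i(1-\mu_i)$ for all $i$.

**Example 1 (Exact model).** If $m_i=\mu_i$, then (C.3) and (C.4) are automatic and $S=L$. This is the logistic case of Choudhury and Das (2024).

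**Example 2 (Two balanced strata).** Let the observations come in pairs with a common covariate and with probabilities $\mu_i\pm\{\eta\mu_i(1-\mu_i)\}^{1/2}\in(0,1)$. Then (C.3) and (C.4) hold, and $S=(1-\eta)L$.

We write $\|\cdot\|$ for the Euclidean norm, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

## 3. Asymptotic distribution of the Lasso estimator

For $z\in\mathbb R^p$, define
$$\tau(z)=\operatorname*{argmin}_{u}\Big\{\tfrac12u^\top Lu-u^\top z+\lambda_0\big(s^\top u_A+\|u_N\|_1\big)\Big\}.\tag{3.1}$$
Let $F_\infty$ be the law of $\tau(Z^*)$, where $Z^*\sim N(0,L)$. In the exact model, $T_n$ converges in distribution to $F_\infty$ (Choudhury and Das, 2024, Theorem 3.1). Our first result shows that the marginals of this law can have any shape.

**Theorem 3.1.** *Let $Q$ be a Borel probability measure on $\mathbb R^k$ and let $\varepsilon>0$. There is a configuration with $m_i=\mu_i$, with $k+1$ positive coefficients and finitely many zero coefficients, for which the marginal of $F_\infty$ on the first $k$ coordinates is within Prokhorov distance $\varepsilon$ of $Q$.*

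Thus no weakly closed family of distributions, other than the family of all of them, contains these marginals for every design. For instance, the limit law of a non-zero coefficient can have any number of well-separated modes.

## 4. Description of the Bootstrap methods

The following methods are those of Choudhury and Das (2024). Choose $a_n\to0$ with $n^{1/2}a_n\to\infty$, and $\lambda_n^*$ with $n^{-1/2}\lambda_n^*\to\lambda_0$. Put
$$\tilde\beta_{n,j}=\hat\beta_{n,j}\mathbf 1(|\hat\beta_{n,j}|>a_n),\qquad\tilde\mu_i=\psi(x_i^\top\tilde\beta_n),\qquad\tilde\sigma_i^2=\tilde\mu_i(1-\tilde\mu_i).$$

### 4.1. Perturbation Bootstrap Method

Draw i.i.d. non-negative weights $G_i^*$ with mean and variance one, independently of the data. The estimator $\hat\beta_n^*$ minimizes
$$-\sum_iG_i^*\ell_i(b)+\sum_i(y_i-\tilde\mu_i)x_i^\top b+\lambda_n^*\|b\|_1 .$$
It is defined arbitrarily if there is no minimizer.

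### 4.2. Pearson's Residual Bootstrap Method

Center the residuals $(y_i-\tilde\mu_i)/\tilde\sigma_i$ at their mean, and draw $e_1^*,\dots,e_n^*$ from them with replacement. The estimator $\hat\beta_n^*$ minimizes
$$\frac12\sum_i\big\{e_i^*-\tilde\sigma_ix_i^\top(b-\tilde\beta_n)\big\}^2+\lambda_n^*\|b\|_1 .$$

### 4.3. The confidence ball

For either method, let $T_n^*=n^{1/2}(\hat\beta_n^*-\tilde\beta_n)$. Given $\alpha\in(0,1)$, let $r_n^*$ be the conditional $(1-\alpha)$-quantile of $\|T_n^*\|$. We allow a safety factor $K\ge1$ and set
$$C_n(K)=\{b:n^{1/2}\|\hat\beta_n-b\|\le Kr_n^*\}.$$
The region of Choudhury and Das is $C_n(1)$. Let $r$ be the $(1-\alpha)$-quantile of $\|\tau(Z^*)\|$.

**Proposition 4.1.** *In every configuration, $T_n\to\tau(Z)$ in distribution, where $Z\sim N(0,S)$. For both PB and PRB, the conditional law of $T_n^*$ converges weakly to $F_\infty$ in probability. Consequently,*
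$$\mathbb P\{\beta\notin C_n(K)\}\to M_K:=\mathbb P\{\|\tau(Z)\|>Kr\}.$$

## 5. Main Results on PB and PRB coverage

Each supremum in this section is taken after $n\to\infty$. A value of $M_K$ is thus the limiting non-coverage in one configuration of fixed dimension.

### 5.1. The exact worst case

**Theorem 5.1.** *Fix $\alpha\in(0,1)$, $K\ge1$ and $\eta_1,\dots,\eta_d\in(0,1)$. Let $\zeta_1,\dots,\zeta_d$ be independent standard normal variables, and let $c$ be the $\alpha$-quantile of $\sum_j\eta_j(1-\eta_j)^{-1}\zeta_j^2$. Over all configurations, of any dimension, whose non-zero heterogeneity eigenvalues are $\eta_1,\dots,\eta_d$,*
$$\sup M_K=\mathbb P\Big(\sum_{j=1}^d\eta_j\zeta_j^2<c\Big).\tag{5.1}$$
*The supremum is unchanged if we require $p_0=2$.*

The right side is the power of the best level-$\alpha$ test of $N(0,L)$ against $N(0,S)$. It exceeds $\alpha$ and does not depend on $K$. On its worst designs, the Lasso ball is therefore as sensitive to an overestimated variance as any statistic of the score can be. For example, if $\alpha=0.1$, $d=10$ and every $\eta_j=1/2$, then (5.1) exceeds one half.

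### 5.2. The number of zero coefficients

Let $\Delta(q,\eta)$ be the supremum of $M_1$ over configurations with exactly $q$ zero coefficients, any $p_0\ge1$, and all heterogeneity eigenvalues at most $\eta$. Taking $\eta=1$ leaves the heterogeneity unrestricted.

**Theorem 5.2.** *Let $0<\alpha\le1/2$.*

(a) $\Delta(0,1)=\alpha$.

(b) $\bar\Phi\big(\sqrt2\,\bar\Phi^{-1}(\sqrt\alpha)\big)\le\Delta(1,1)\le50\,\alpha\sqrt{\log(1/\alpha)}$.

(c) *For every $q\ge2$, $\Delta(q,1)=1$.*

(d) *For every $q\ge3$ and $K\ge1$, the supremum of $M_K$ over configurations with $q$ zero coefficients is $1$.*

By Mills' ratio, the lower bound in (b) is asymptotic to $\alpha\sqrt{\pi\log(1/\alpha)}$ as $\alpha\to0$, so the two bounds have the same order. At $\alpha=0.1$ it is about $0.25$. One irrelevant covariate can thus reduce 90% coverage to about 75%, and two can bring it arbitrarily close to zero.

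### 5.3. Small heterogeneity

**Theorem 5.3.** *Let $0<\alpha\le1/2$. There are positive constants $c_\alpha$ and $C_\alpha$, depending only on $\alpha$, such that the following hold for all $q\ge1$ and $\eta\in(0,1)$.*

(a) $c_\alpha\min(1,\eta\sqrt q)\le\Delta(q,\eta)-\alpha\le2\eta\sqrt q$.

(b) *There is a configuration with $p=3q$, with $q$ zero coefficients, with $S=(1-\eta)L$, and with $L$ of condition number below $72$, whose asymptotic coverage satisfies $1-M_1\le C_\alpha/(q\eta^2)$.*

The worst-case loss of coverage therefore vanishes exactly when $\eta\sqrt q\to0$, however many non-zero coefficients there are. For comparison, Spokoiny and Zhilova (2015) use smallness of $\eta\sqrt p$ to obtain nearly exact coverage, and their regions become conservative without it. For the Lasso ball, a condition of this type is needed even for conservativeness.

## 6. Main Results on other confidence regions

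The next result shows that a different resampling scheme cannot remove these lower bounds.

**Theorem 6.1.** *Let $L$, $S$ and $s$ come from a configuration. There are a design and a parameter $\beta$, with these $L$ and $s$, that have the following property. Let $\hat r_n$ be any statistics, possibly randomized, that converge in probability to $r$ in the exact model. Then there are probabilities $m_i$, depending on $n$, which give a configuration with matrix $S$ and under which*
$$\mathbb P(\|T_n\|>K\hat r_n)\to M_K\qquad\text{for every }K\ge1 .$$

This covers the radius obtained from any estimator of the law of $T_n$ that is Prokhorov consistent in the exact model.

Changing the shape of the region does restore validity. Let $\tilde L_n=n^{-1}\sum_i\tilde\sigma_i^2x_ix_i^\top$, and let $k_n^*$ be the conditional $(1-\alpha)$-quantile of $T_n^{*\top}\tilde L_nT_n^*$.

**Theorem 6.2.** *Let $0<\alpha\le1/2$. In every configuration, for both PB and PRB,*
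$$\lim_{n\to\infty}\mathbb P\big(T_n^\top\tilde L_nT_n\le k_n^*\big)\ge1-\alpha,$$
*with equality when $S=L$.*

## Appendix A. Proofs of Requisite Lemmas

A *factor* is a matrix
$$X=\begin{pmatrix}B^{-1}&B^{-1}\Gamma\\0&R\end{pmatrix},$$
where $B\in\mathbb R^{p_0\times p_0}$ and $R\in\mathbb R^{q\times q}$ are invertible and $\Gamma\in\mathbb R^{p_0\times q}$ is arbitrary. By the Cholesky decomposition, every positive definite $L$ equals $X^\top X$ for some factor.

For $\xi=(U,W)\in\mathbb R^{p_0}\times\mathbb R^q$, put $T(\xi)=\tau(X^\top\xi)$. Write $P_\Theta$ for the law $N(0,\Theta)$ of $\xi$. If $S=X^\top\Theta X$, the heterogeneity eigenvalues are the eigenvalues of $I-\Theta$, and
$$P_I(\|T\|>r)=\alpha,\qquad M_K=P_\Theta(\|T\|>Kr).\tag{A.1}$$
The first equality uses the following lemma.

**Lemma A.1.** *With $\gamma=\Gamma^\top s$,*
$$T_N=\operatorname*{argmin}_{u\in\mathbb R^q}\Big\{\tfrac12\|Ru-W\|^2+\lambda_0(\|u\|_1-\gamma^\top u)\Big\},\qquad T_A=B(U-\lambda_0B^\top s)-\Gamma T_N .\tag{A.2}$$
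*For positive definite $\Theta$ and $J$, the distribution function of $T^\top JT$ under $P_\Theta$ is continuous, and is strictly increasing on $[0,\infty)$.*

*Proof.* Substitute $v=u_A+\Gamma u_N$ in (3.1). Up to a constant, the objective becomes $\frac12\|B^{-1}v-U\|^2+\lambda_0s^\top v$ plus the function minimized in (A.2), evaluated at $u_N$. Minimizing the two parts separately gives (A.2).

For fixed $W$, the quantity $T^\top JT$ is a non-constant polynomial in $U$, so it has no atoms. The map $\tau$ is continuous by strong convexity. It is onto, because $\tau(Lu+z)=u$ whenever $z$ is a subgradient of the penalty at $u$. Hence every open interval in $(0,\infty)$ has positive probability. $\square$

**Lemma A.2.** *Every triple $(L,S,s)$ with $0\prec S\preceq L$ arises from a configuration with $p$ distinct covariate values. If $S=L$, the model can be taken exact.*

*Proof.* Diagonalize simultaneously:
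$$L=\sum_{k=1}^pv_kv_k^\top,\qquad S=\sum_{k=1}^p(1-\eta_k)v_kv_k^\top,\qquad\eta_k\in[0,1).$$
Let $\beta=\varepsilon(s,0)$. For small $\varepsilon>0$, the function $c\mapsto c^2\psi'(cv_k^\top\beta)$ exceeds $p$ at $c=3\sqrt p$. It therefore equals $p$ at some $c_k\in(0,3\sqrt p)$.

Put $\pi_k=\psi(c_kv_k^\top\beta)$ and $\delta_k^2=\eta_k\pi_k(1-\pi_k)$. As $\pi_k\to1/2$ when $\varepsilon\to0$, we can fix $\varepsilon$ so that all $\pi_k\pm\delta_k$ lie in $(0,1)$.

Let $x_i$ run cyclically through the points $c_kv_k$. At successive visits to the $k$th point, let $m_i$ alternate between $\pi_k+\delta_k$ and $\pi_k-\delta_k$. The sums in (C.3) and (C.4) stay bounded, and $L_n\to L$ and $S_n\to S$. $\square$

We may therefore choose the factor $X$ and the matrix $0\prec\Theta\preceq I$ freely. For an invertible $R$ and $a\in\mathbb R^q$, define
$$\nu(W)=\operatorname*{argmin}_{u\ge0}\big\{\tfrac12\|Ru-W\|^2-a^\top u\big\}.$$

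**Lemma A.3.** *Fix $R$ and $a$, and let all signs in $s$ be positive.*

(a) *For each $G\in\mathbb R^{k\times q}$, there are factors with $p_0=k+1$ along which the first $k$ coordinates of $T(\xi)$ converge pointwise to $G\nu(W)$.*

(b) *For each $g\in\mathbb R^q$ and $c\in\mathbb R$, there are factors with $p_0=2$ and constants $\kappa>0$ along which $\|T(\xi)\|/\kappa\to|c+U_1+g^\top\nu(W)|$ pointwise.*

*Proof.* Use $\varepsilon R$ as the lower block of the factor, and arrange that $\Gamma^\top s=\gamma_\varepsilon:=\mathbf 1+\varepsilon a/\lambda_0$. By (A.2), $\varepsilon T_N$ minimizes
$$\tfrac12\|Ru-W\|^2-a^\top u+\frac{2\lambda_0}\varepsilon\sum_j\max(-u_j,0).$$
The entries of $R^\top(R\nu-W)-a$ are non-negative, and vanish where $\nu_j>0$. So $\nu(W)$ satisfies the optimality conditions of this problem once $2\lambda_0/\varepsilon$ exceeds all those entries. Hence, for each $W$, we have $\varepsilon T_N=\nu(W)$ for all small $\varepsilon$.

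For (a), take $B=\varepsilon I$. Let the first $k$ rows of $\Gamma$ be $-G/\varepsilon$, and choose the last row so that $\Gamma^\top s=\gamma_\varepsilon$. Then let $\varepsilon\to0$ in (A.2).

For (b), put $e_\pm=(1,\pm1)^\top/\sqrt2$, $h=(-c/(\sqrt2\lambda_0),1)^\top$ and $\kappa=\varepsilon^{-2}$. Take
$$B=\kappa e_-(1,0)+e_+h^\top,\qquad\Gamma=2^{-1/2}e_+\gamma_\varepsilon^\top-\kappa\varepsilon^{-1}e_-g^\top .$$
Then $B$ is invertible, $B^\top s=\sqrt2h$ and $\Gamma^\top s=\gamma_\varepsilon$. By (A.2),
$$T_A=\kappa e_-\{c+U_1+g^\top\nu(W)\}+O(\varepsilon^{-1}),\qquad T_N=O(\varepsilon^{-1}).$$
Dividing by $\kappa$ proves the claim. $\square$

Let $v_1,\dots,v_q$ be distinct points that affinely span $\mathbb R^d$. Let $j(w)$ be the index of the point nearest to $w$; it is unique for almost every $w$. We call $w\mapsto g_{j(w)}$ a *step function*. Write $W=(W_1,w,w')$ with $w\in\mathbb R^d$, and let $e_j$ be the $j$th unit vector.

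**Lemma A.4.** *There are $R$, $a$ and $\Lambda>0$ along which $\nu(W)/\Lambda\to e_{j(w)}$ in $P_I$-probability. Moreover, every Borel function $f:\mathbb R^d\to\mathbb R^k$ is a limit of step functions in Gaussian measure. If $f$ is the indicator of an ellipsoid, the step functions can be taken to be indicators.*

*Proof.* Let $V$ have columns $v_j$. The row $\mathbf 1^\top$ and the rows of $V$ are linearly independent. Complete them to a basis with the rows of a matrix $D$. For $0<\delta\le1$, set
$$R=\begin{pmatrix}\mathbf 1^\top\\\delta V\\\delta^2D\end{pmatrix},\qquad a_j=\Lambda-\tfrac\delta2\|v_j\|^2 .$$
Put $c_j=\frac12\|v_j\|^2-v_j^\top w$, which is smallest at $j=j(w)$. Up to a constant, the objective defining $\nu$ is
$$\tfrac12(\mathbf 1^\top u-W_1-\Lambda)^2+\delta\sum_jc_ju_j+\delta^2\Big\{\tfrac12\|Vu\|^2+\tfrac{\delta^2}2\|Du\|^2-w'^\top Du\Big\}.$$

Fix $W$ and $\Lambda$, and let $\delta\to0$. On $u\ge0$, the terms after the first are bounded below by $-C\mathbf 1^\top u$, uniformly in $\delta$. Comparison with $u=0$ shows that $\nu$ stays bounded. The objective converges locally uniformly to its first term, so $\mathbf 1^\top\nu\to(W_1+\Lambda)^+$.

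Now compare $\nu$ with $(\mathbf 1^\top\nu)e_{j(w)}$, which gives the same first term. This yields
$$\sum_j(c_j-c_{j(w)})\nu_j=O(\delta).$$
Hence $\nu\to(W_1+\Lambda)^+e_{j(w)}$ for almost every $W$. Divide by $\Lambda$, let $\Lambda\to\infty$, and take a diagonal sequence.

For the remaining claims, use the first $q$ points of a dense sequence. Then $v_{j(w)}\to w$ as $q\to\infty$, so $f(v_{j(w)})\to f(w)$ at every continuity point of $f$. This covers indicators of ellipsoids and continuous functions. Continuous functions are dense for convergence in measure. $\square$

**Lemma A.5.** *Fix $q$ and $0\prec\Theta\preceq I$, and take suprema over factors with $p_0=2$.*

(a) *If $H=U_1+g^\top\nu(W)$ and $P_I(H\ge t)\le\alpha$, then $\sup M_1\ge P_\Theta(H>t)$.*

(b) *If $\mathbf 1_O$ is a step function on $q$ points and $P_I(w\in O)<\alpha$, then $\sup M_K\ge P_\Theta(w\in O)$ for every $K\ge1$.*

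*Proof.* Call $F(\xi)$ attainable if it is a limit in $P_I$-probability of functions $\|T(\xi)\|/\kappa$. Attainable functions are closed under positive multiples and under limits in probability. The convergence also holds under $P_\Theta$, by absolute continuity.

Suppose that $F$ is attainable, $x>0$ and $P_I(F\ge x)<\alpha$. Along the approximating sequence, eventually $P_I(\|T\|\ge\kappa x)<\alpha$, so that $r\le\kappa x$. By (A.1) and the portmanteau theorem,
$$\sup M_K\ge P_\Theta(F>Kx).\tag{A.3}$$

For (a), $H$ has a positive density under $P_I$, so $P_I(H\ge t')<\alpha$ for every $t'>t$. By Lemma A.3, $F=|c+H|$ is attainable. For large $c$ we have $P_I(F\ge c+t')<\alpha$, and (A.3) gives $\sup M_1\ge P_\Theta(H>t')$. Let $t'\downarrow t$.

For (b), scaling up $g$ in Lemma A.3 shows that every $|g^\top\nu(W)|$ is attainable. By Lemma A.4, so is $\mathbf 1_O(w)$. Apply (A.3) with $x=1/(2K)$. $\square$

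The first assertion of the next lemma is the comparison above the median (cf. Fogarty, 2026). We include a proof because we also need the second.

**Lemma A.6.** *Let $E$ be closed and convex, and let $(1-\eta)I\preceq\Theta\preceq I$ with $\eta<1$. If $P_I(E)\ge1/2$, then $P_\Theta(E)\ge P_I(E)$. If $\eta\le1/2$, then $P_\Theta(E)\ge P_I(E)-\eta/4$, whatever the value of $P_I(E)$.*

*Proof.* We may assume $0<P_I(E)<1$. Ehrhard's (1983) inequality says that $\Phi^{-1}\circ P_\Theta$ is concave along Minkowski convex combinations of convex sets. Hence $h(x)=\Phi^{-1}\{P_\Theta(E-x)\}$ is concave.

The Neyman–Pearson lemma for a Gaussian shift gives $|h(x)-h(0)|\le\|\Theta^{-1/2}x\|$. So a supergradient $a$ of $h$ at $0$ satisfies $a^\top\Theta a\le1$. It follows that $v:=a^\top(I-\Theta)a\le\eta/(1-\eta)$. With $\xi'\sim N(0,I-\Theta)$,
$$P_I(E)=\mathbb E\,\Phi\{h(\xi')\}\le\mathbb E\,\Phi\{h(0)+a^\top\xi'\}=\Phi\big(h(0)/\sqrt{1+v}\big).$$

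If $h(0)\ge0$, the right side is at most $P_\Theta(E)$. If $h(0)<0$, then $P_I(E)<1/2$ and
$$P_I(E)-P_\Theta(E)\le\{(1-\eta)^{-1/2}-1\}\sup_{x>0}x\phi(x).$$
This is at most $\eta/4$ when $\eta\le1/2$. $\square$

## Appendix B. Proofs of Main Results

### B.1. Proof of Theorem 3.1

The measure $Q$ is the law of $f(w)$ for some Borel function $f$ of a scalar standard normal $w$. By Lemma A.4, $f(w)$ is approximated in probability by step functions. A step function with values $g_1,\dots,g_q$ is in turn approximated by $G\nu(W)$, where $G=\Lambda^{-1}(g_1,\dots,g_q)$.

By Lemma A.3(a), some factor with $p_0=k+1$ therefore makes the $P_I$-law of the first $k$ coordinates of $T$ lie within $\varepsilon$ of $Q$. Lemma A.2, with $S=L=X^\top X$, supplies the exact logistic model. $\square$

### B.2. Proof of Proposition 4.1

We follow the convexity argument of Knight and Fu (2000) and Choudhury and Das (2024). It uses the following fact (Geyer, 1996; Kato, 2009). Suppose that finite convex random functions on $\mathbb R^p$ converge in finite-dimensional distributions to a finite function with an almost surely unique minimizer. Then minimizers exist with probability tending to one, and they converge in distribution to that minimizer.

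Each of our three statistics minimizes a convex function of the form
$$\tfrac12u^\top J_nu-u^\top Z_n+\epsilon_n(u)+\lambda\big(\|b+n^{-1/2}u\|_1-\|b\|_1\big).$$
Here $(b,\lambda)$ is $(\beta,\lambda_n)$ for $T_n$, and $(\tilde\beta_n,\lambda_n^*)$ for $T_n^*$. If $b\to\beta$ and $b_N=0$, the last term converges to the penalty in (3.1).

*The original estimator.* Here $J_n=L_n$ and $Z_n=n^{-1/2}\sum_i(y_i-\mu_i)x_i$. Since $\psi''$ and the covariates are bounded, $|\epsilon_n(u)|\le Cn^{-1/2}\|u\|^3$. Lindeberg's theorem and (C.4) give $Z_n\to N(0,S)$, so $T_n\to\tau(Z)$. In particular, $\tilde\beta_n\to\beta$ in probability, and $\tilde\beta_{n,N}=0$ with probability tending to one.

*The residuals.* By (C.3) and Chebyshev's inequality, $n^{-1}\sum_i(y_i-\mu_i)f(x_i)\to0$ in probability for every continuous $f$. For binary $y_i$,
$$(y_i-\mu_i)^2=\mu_i(1-\mu_i)+(y_i-\mu_i)(1-2\mu_i).$$
The $\mu_i$ are bounded away from $0$ and $1$, and $\max_i|\tilde\mu_i-\mu_i|\to0$ in probability. Hence, in probability,
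$$\frac1n\sum_i(y_i-\tilde\mu_i)^2x_ix_i^\top\to L,\qquad\tilde L_n\to L,$$
and the empirical variance of the Pearson residuals tends to $1$.

Every subsequence has a further subsequence along which all these limits hold almost surely and $\tilde\beta_{n,N}=0$ eventually. We condition on the data along such a subsequence.

*PB.* Here
$$J_n=\frac1n\sum_iG_i^*\tilde\sigma_i^2x_ix_i^\top,\qquad Z_n=n^{-1/2}\sum_i(G_i^*-1)(y_i-\tilde\mu_i)x_i,$$
and $|\epsilon_n(u)|\le Cn^{-3/2}\|u\|^3\sum_iG_i^*$.

*PRB.* Here $J_n=\tilde L_n$, $Z_n=n^{-1/2}\sum_ie_i^*\tilde\sigma_ix_i$ and $\epsilon_n=0$. The $e_i^*$ are uniformly bounded.

In both cases, $J_n\to L$ and $\epsilon_n(u)\to0$ in conditional probability, and Lindeberg's theorem gives $Z_n\to N(0,L)$. Thus the conditional law of $T_n^*$ tends to $F_\infty$. By Lemma A.1, $r_n^*\to r$ in probability and $\|\tau(Z)\|$ has no atoms. The last assertion follows. $\square$

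### B.3. Proof of Theorem 5.1

In an eigenbasis of $\Theta$, the ratio $dP_\Theta/dP_I$ is a decreasing function of
$$\sum_{j=1}^d\eta_j(1-\eta_j)^{-1}w_j^2,$$
where $w_j$ is the coordinate of variance $1-\eta_j$. By the Neyman–Pearson lemma, the event that this sum is below $c$ has the largest $P_\Theta$-probability among events of $P_I$-probability at most $\alpha$. That probability is the right side of (5.1). Since $K\ge1$, (A.1) gives the upper bound.

For the lower bound, take $0<c'<c$ and consider the ellipsoid in $\mathbb R^d$ on which the sum is below $c'$. By Lemma A.4, approximate its indicator by step functions $\mathbf 1_O$. Eventually $P_I(w\in O)<\alpha$.

Let $\Theta$ be diagonal, with entries $1-\eta_j$ on the $w$-coordinates of $W$ and $1$ elsewhere. Lemma A.5(b) gives $\sup M_K\ge P_\Theta(w\in O)$. The right side tends to the $P_\Theta$-probability of the ellipsoid. Finally, let $c'\uparrow c$. $\square$

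### B.4. Proof of Theorem 5.2

Let $E=\{\xi:\|T(\xi)\|\le r\}$, so that $P_I(E)=1-\alpha$.

**Part (a).** If $q=0$, then $T$ is affine and $E$ is convex. Lemma A.6 gives $M_1\le\alpha$, with equality in the exact model.

**Part (b), lower bound.** Take $R=1$ and $a>\bar\Phi^{-1}(\sqrt\alpha)$, so that $\nu(W)=(W+a)^+$. Let $H=U_1-\kappa(W+a)^+$. As $\kappa\to\infty$,
$$P_I(H\ge a)\to P_I(U_1\ge a,\ W\le-a)=\bar\Phi(a)^2<\alpha .$$
Lemma A.5(a) gives $\Delta(1,1)\ge P_\Theta(U_1>a,\ W<-a)$ for every $0\prec\Theta\preceq I$.

Let $\Theta$ have variance $1-\eta$ in the direction of $U_1+W$, and variance $1$ in the orthogonal directions. As $\eta\uparrow1$, the pair $(U_1,W)$ tends in law to $(\zeta,-\zeta)/\sqrt2$ with $\zeta$ standard normal. The probability then tends to $\bar\Phi(\sqrt2a)$. Let $a\downarrow\bar\Phi^{-1}(\sqrt\alpha)$.

**Part (b), upper bound.** The bound is trivial if $\alpha>1/e$. Otherwise put $\ell=2\log(1/\alpha)$ and $\varepsilon=1/\ell\le1/2$. We shrink $\Theta$ slightly in one direction, and then add independent noise to reach $P_I$.

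*Step 1: shrinking.* Let $e_p$ be the unit vector of the coordinate $W$, and put
$$v=\Theta e_p/(e_p^\top\Theta e_p)^{1/2},\qquad\Theta_\varepsilon=\Theta-\varepsilon vv^\top,\qquad\zeta=W/(e_p^\top\Theta e_p)^{1/2}.$$
Under $P_\Theta$, the variable $\zeta$ is standard normal and independent of $\xi-v\zeta$. Passing to $P_{\Theta_\varepsilon}$ only changes the variance of $\zeta$ to $1-\varepsilon$. Hence $dP_\Theta/dP_{\Theta_\varepsilon}\le\exp(\varepsilon\zeta^2)$, and
$$P_\Theta(E^c)\le P_\Theta(\zeta^2>\ell)+eP_{\Theta_\varepsilon}(E^c)\le\alpha+eP_{\Theta_\varepsilon}(E^c).\tag{B.1}$$

*Step 2: the added noise.* Let $\xi'=(U',W')\sim N(0,I-\Theta_\varepsilon)$. For a vector $x$ with last coordinate $1$, put $y=\{x^\top(I-\Theta)x\}^{1/2}$. By the Cauchy–Schwarz inequality,
$$e_p^\top\Theta x=1-e_p^\top(I-\Theta)x\ge1-y .$$
So either $y\ge1/2$ or $v^\top x\ge1/2$. In both cases,
$$\operatorname{Var}(x^\top\xi')=y^2+\varepsilon(v^\top x)^2\ge\varepsilon/4 .$$
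As $\operatorname{Var}(W')\le1$, the correlation $\varrho$ between $W'$ and any non-degenerate linear form in $U'$ satisfies $1-\varrho^2\ge\varepsilon/4$. Each closed quadrant for such a pair has probability at least
$$\frac{\arccos|\varrho|}{2\pi}\ge\frac{\sqrt{1-\varrho^2}}{2\pi}\ge\frac{\sqrt\varepsilon}{4\pi}.$$
The last bound also holds if the linear form is degenerate.

*Step 3: a quadrant outside $E$.* Take a factor with $R>0$. By (A.2),
$$T(\xi)=t_0+JU+t_1T_N(W)$$
for a fixed matrix $J$ and fixed vectors $t_0,t_1$, and $T_N$ is non-decreasing. Suppose that $\xi\notin E$, and let $l=T(\xi)/\|T(\xi)\|$. If $l^\top JU'\ge0$ and $(l^\top t_1)W'\ge0$, then
$$\|T(\xi+\xi')\|\ge l^\top T(\xi+\xi')\ge l^\top T(\xi)>r .$$
Take $\xi\sim P_{\Theta_\varepsilon}$ independent of $\xi'$. By Step 2,
$$\alpha=P_I(E^c)\ge\frac{\sqrt\varepsilon}{4\pi}P_{\Theta_\varepsilon}(E^c).$$
With (B.1), this gives $M_1\le\alpha+4\pi e\alpha\sqrt\ell\le50\alpha\sqrt{\log(1/\alpha)}$.

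**Part (c).** For $q=2$, take $a=0$ and
$$R=\begin{pmatrix}1&-1\\\delta&\delta\end{pmatrix}.$$
Then $\nu(W)=0$ exactly when $\delta W_2\le-|W_1|$. For small $\delta>0$, this event has $P_I$-probability below $\alpha$. For large $\kappa$, the variable $H=U_1-\kappa(\nu_1+\nu_2)$ therefore satisfies $P_I(H\ge-1)\le\alpha$.

The function $H$ is positively homogeneous in $\xi$, so $P_{\theta I}(H>-1)\to1$ as $\theta\to0$. Apply Lemma A.5(a). For $q>2$, append an identity block to $R$ and zeros to $a$ and $g$.

**Part (d).** Take $d=1$ and $q$ points on the line, among them $0$ with nearest neighbours $\pm2h$. Up to a null set, the cell of $0$ is $O=(-h,h)$. For small $h$ we have $P_I(w\in O)<\alpha$, while $P_{\theta I}(w\in O)\to1$ as $\theta\to0$. Apply Lemma A.5(b). $\square$

### B.5. Proof of Theorem 5.3

**Part (a), upper bound.** We may assume $\eta\le1/2$. As in Spokoiny and Zhilova (2015) we use Pinsker's inequality, but only for the entries of $\Theta$ that involve $W$.

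Let $\Theta'=\operatorname{diag}(\Theta_{AA},I_q)$. Every row of $\Theta-I$ has norm at most $\eta$, so $\|\Theta-\Theta'\|_F^2\le2q\eta^2$. Let $1+t_j$ be the eigenvalues of $\Theta'^{-1/2}\Theta\Theta'^{-1/2}$. Then $t_j\ge-1/2$ and $\sum_jt_j^2\le8q\eta^2$. The Kullback–Leibler divergence of $P_\Theta$ from $P_{\Theta'}$ is
$$\frac12\sum_j\{t_j-\log(1+t_j)\}\le\frac12\sum_jt_j^2\le4q\eta^2 .$$
Their total variation distance is thus at most $\eta\sqrt{2q}$.

By (A.2), the section of $E$ at each fixed $W$ is closed and convex. Applying Lemma A.6 to these sections gives $P_{\Theta'}(E)\ge P_I(E)-\eta/4$. Hence
$$M_1\le\alpha+\eta/4+\eta\sqrt{2q}\le\alpha+2\eta\sqrt q .$$

**Part (a), lower bound.** Take $R=I$ and $a=0$, and set
$$Y=q^{-1/2}\sum_jW_j^+,\qquad H=U_1-Y,\qquad\Theta=\operatorname{diag}(I_2,(1-\eta)I_q).$$
Under $P_I$, the variable $Y$ has mean $m=\sqrt{q/(2\pi)}$ and variance $(\pi-1)/(2\pi)$. Choose $t$ with $P_I(H\ge t)=\alpha$. Chebyshev's inequality gives $|t+m|\le\sqrt{2/\alpha}$. By Lemma A.5(a),
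$$\Delta(q,\eta)-\alpha\ge\mathbb E_I\big\{\Phi(t+Y)-\Phi(t+\sqrt{1-\eta}\,Y)\big\},$$
and the integrand is non-negative.

Since $\mathbb E_IY^2\le\pi m^2$, the Paley–Zygmund and Chebyshev inequalities give
$$P_I(Y\ge m/2,\ |Y-m|\le3)\ge\frac1{4\pi}-\frac{\pi-1}{18\pi}>\frac1{25}.$$
On this event, $|t+Y|\le3+\sqrt{2/\alpha}$ and $(1-\sqrt{1-\eta})Y\ge\eta m/4\ge\eta\sqrt q/11$. Therefore
$$\Delta(q,\eta)-\alpha\ge\tfrac1{25}\,\phi\big(4+\sqrt{2/\alpha}\big)\min(1,\eta\sqrt q/11).$$

**Part (b).** Multiplying $X$ and $\lambda_0$ by the same positive constant only rescales $T$, so we may take $\lambda_0=12$. Consider the three-dimensional factor $X_0$ with
$$s=(1,1)^\top,\qquad B=\operatorname{diag}(1,2),\qquad\Gamma=(2,-1)^\top,\qquad R=1 .$$
The condition number of $X_0^\top X_0$ is at most $\|X_0\|_F^2\|X_0^{-1}\|_F^2=6.5\times11<72$. By (A.2),
$$T_N=W^+-(-W-2\lambda_0)^+,\qquad T_A=BU-\lambda_0(1,4)^\top-\Gamma T_N .$$

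Let $f(\sigma)$ be the mean of $\|T\|^2$ under $P_{\sigma^2I}$. Then
$$f(\sigma)=17\lambda_0^2+5\sigma^2-4\lambda_0\mathbb ET_N+6\mathbb ET_N^2 .$$
Differentiating gives, for $0<\sigma\le1$,
$$f'(\sigma)=16\sigma-\frac{48}{\sqrt{2\pi}}+48\,\phi(24/\sigma)+12\sigma\bar\Phi(24/\sigma)\le-3 .$$
Thus less noise gives a larger mean squared error: $f(\sqrt{1-\eta})-f(1)\ge3\eta/2$.

Now let $L$ consist of $q$ diagonal copies of $X_0^\top X_0$, after reordering coordinates, and let $S=(1-\eta)L$. Under either Gaussian law, $\|T\|^2$ is a sum of $q$ i.i.d. terms. Their variance is bounded by an absolute constant $v$.

Chebyshev's inequality under $P_I$ gives $r^2\le qf(1)+\sqrt{qv/\alpha}$. If $q\eta^2\ge4v/\alpha$, the true mean of $\|T\|^2$ exceeds $r^2$ by at least $q\eta$. A second application of Chebyshev's inequality then gives $1-M_1\le v/(q\eta^2)$. The claim follows in all cases with $C_\alpha=4v/\alpha$. $\square$

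### B.6. Proof of Theorem 6.1

Use the configuration of Lemma A.2. Let $n_k$ be the number of observations at the $k$th covariate value, and $Y_k$ the number of successes there. Let $P_n$ be the law of the data in the exact model. Let $Q_n$ be their law after the $m_i$ are permuted uniformly at random within each group.

Under both laws, the responses are uniformly distributed given the group totals. So $dQ_n/dP_n$ is the product over $k$ of the ratios of the two mass functions of $Y_k$.

Under $Q_n$, the total $Y_k$ is a sum of two independent non-degenerate binomial variables. Its mean is $n_k\pi_k+O(1)$, its variance is at most $n$, and its largest atom is $O(n^{-1/2})$. Under $P_n$, the de Moivre–Laplace theorem shows that, for each fixed $C$, all atoms in the window $|Y_k-n_k\pi_k|\le C\sqrt n$ are at least a constant multiple of $n^{-1/2}$.

Thus $dQ_n/dP_n$ is bounded when all totals lie in these windows. The $Q_n$-probability that some total lies outside is $O(C^{-2})$. Hence $Q_n$ is contiguous to $P_n$. This remains true after adding any auxiliary randomization.

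It follows that $\mathbb E_{Q_n}\min(1,|\hat r_n-r|)\to0$. For each $n$, choose a permutation for which this expectation is no larger than its average over permutations. Conditions (C.1)–(C.4) and the law of $T_n$ are unaffected. Slutsky's theorem and Lemma A.1 complete the proof. $\square$

### B.7. Proof of Theorem 6.2

We use the dual description of the Lasso (Osborne, Presnell and Turlach, 2000). The penalty in (3.1) is the support function of the convex set $\mathcal K=\lambda_0(\{s\}\times[-1,1]^q)$. The optimality conditions for $\tau=\tau(z)$ say that $z-L\tau\in\mathcal K$ and
$$\tau^\top\{k-(z-L\tau)\}\le0\qquad\text{for all }k\in\mathcal K .$$
So $z-L\tau$ is the projection of $z$ onto $\mathcal K$ in the inner product defined by $L^{-1}$, and $(\tau^\top L\tau)^{1/2}$ is the distance from $z$ to $\mathcal K$. This distance is a convex function of $z$.

By Proposition 4.1, Lemma A.1 and $\tilde L_n\to L$, the coverage converges to $P_\Theta(E')$, where $E'$ is a sublevel set of $T^\top LT$ with $P_I(E')=1-\alpha\ge1/2$. We have just seen that $E'$ is closed and convex. Lemma A.6 gives $P_\Theta(E')\ge1-\alpha$, with equality when $\Theta=I$. $\square$

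## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

Bachoc, F., Preinerstorfer, D. and Steinberger, L. (2020). Uniformly valid confidence intervals post-model-selection. *Ann. Statist.* **48**, 440–463.

Chatterjee, A. and Lahiri, S. N. (2011). Bootstrapping lasso estimators. *J. Amer. Statist. Assoc.* **106**, 608–625.

Choudhury, M. and Das, D. (2024). Bootstrapping Lasso in generalized linear models. arXiv:2403.19515.

Choudhury, M. and Das, D. (2025). Asymptotic theory of $K$-fold cross-validation in Lasso and the validity of Bootstrap. arXiv:2507.12457.

Choudhury, M. and Das, D. (2026). High dimensional Gaussian and Bootstrap approximations in generalized linear models. arXiv:2601.09925.

Das, D. and Lahiri, S. N. (2019). Distributional consistency of the lasso by perturbation bootstrap. *Biometrika* **106**, 957–964.

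Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53**, 281–301.

Ewald, K. and Schneider, U. (2020). On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions. *Electron. J. Stat.* **14**, 944–969.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Geyer, C. J. (1996). On the asymptotics of convex stochastic optimization. Unpublished manuscript.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **27**, 713–721.

Kato, K. (2009). Asymptotics for argmin processes: convexity arguments. *J. Multivariate Anal.* **100**, 1816–1829.

Knight, K. and Fu, W. (2000). Asymptotics for Lasso-type estimators. *Ann. Statist.* **28**, 1356–1378.

Liu, R. Y. and Singh, K. (1995). Using i.i.d. bootstrap inference for general non-i.i.d. models. *J. Statist. Plann. Inference* **43**, 67–75.

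Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. *Proc. 29th International Conference on Machine Learning*.

Osborne, M. R., Presnell, B. and Turlach, B. A. (2000). On the LASSO and its dual. *J. Comput. Graph. Statist.* **9**, 319–337.

Pötscher, B. M. and Leeb, H. (2009). On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding. *J. Multivariate Anal.* **100**, 2065–2082.

Spokoiny, V. and Zhilova, M. (2015). Bootstrap confidence sets under model misspecification. *Ann. Statist.* **43**, 2653–2675.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267–288.
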